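# Bounding the Cost of Sparse Decision Epochs in Planning with Uncertain Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal planner must choose the time points at which new actions may start. For TGP-style actions, Mausam and Weld (2008) proved that *pivots*, the times when an action might terminate, suffice for minimizing expected make-span. They conjectured that *happenings*, the times when an action does terminate, suffice if durations are independent of effects and have monotonic continuation. Working in their model, with bounded integer durations, we strengthen the theorem and refute the conjecture.

We show that logarithmically many pivots per action, together with happenings, lose at most a factor $1+\varepsilon$. For durations independent of effects we then bound the worst-case loss from using happenings alone: 1) with nondecreasing hazard rates it lies between $5/4$ and $2$, however many actions run in parallel; 2) with monotonic continuation and at most $c$ concurrent actions it lies between $\Omega(c^{1/3})$ and $2\sqrt c+1$; and 3) with arbitrary duration distributions and at most $c$ concurrent actions its supremum is exactly $c$.

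## 1. Introduction

State-space temporal planners start actions only at a restricted set of *decision epochs*. When durations are uncertain, this set affects both the size of the search and the quality of the policy.

Consider a rover that warms up an instrument while it drives. Warming up may take any of a thousand different durations, and each is a pivot. At each pivot the rover learns whether the instrument is ready, and it may decide to use a backup. Only one of these pivots becomes a happening. A planner that branches only at happenings has far fewer decisions to consider, but it cannot react to the passage of time alone.

Mausam and Weld (2008, Theorem 6) showed that restricting decisions to pivots preserves optimality for TGP-style actions. We call this the *pivot theorem*. Their basic formulation for uncertain durations decides only at happenings. It rests on their Conjecture 8, the *happening conjecture*: happenings preserve optimality if every duration is independent of the action's effects and the expected remaining time of an action never increases as it runs. We know of no earlier resolution of the conjecture. The only general guarantee we know for happenings under uncertain durations is the factor $c$, the maximum concurrency, which follows from executing actions one at a time (compare their Theorem 9).

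Our main result removes the dependence on $c$. Suppose that durations are independent of effects and have nondecreasing hazard rates, as uniform, binomial and discretized Gaussian durations do. Then happenings lose at most a factor $2-\eta$, where $\eta$ is the least probability with which an action takes its shortest duration. Deterministic durations have $\eta=1$, so the known exact result for them is a special case.

We also study how far the hypothesis can be weakened. Table 1 summarizes the answer. Its last row is tight, while the first two leave gaps.

| Duration distributions | Lower bound | Upper bound |
|---|---|---|
| Nondecreasing hazard, any concurrency | $5/4$ | $2$ |
| Monotonic continuation, concurrency at most $c$ | $\Omega(c^{1/3})$ | $2\sqrt c+1$ |
| Arbitrary, concurrency at most $c$ | $c$ | $c$ |

Table 1: Bounds on the supremum of the ratio between the best expected make-span using happenings and the optimal one. Actions are TGP-style, with bounded integer durations independent of their effects. The happening conjecture predicts the value 1 in the first two rows.

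Section 2 gives the model. Section 3 introduces a simulation technique and uses it to sharpen the pivot theorem for arbitrary durations. Section 4 proves the main result. Section 5 refutes the conjecture and establishes the remaining bounds. Sections 6 to 8 cover related work, open problems and conclusions, and the Appendix contains the two longest constructions.

## 2. Background

We use the discrete-time model of Mausam and Weld (2008, Sections 4–6).

### 2.1 The Model

A problem consists of finitely many finite-valued state variables, a start state, a set of goal states and finitely many actions. The precondition of an action is a conjunction of conditions on single variables.

Each execution of an action is called an *instance*. When an instance starts, it makes a fresh draw of a *duration* and an *outcome*, which is an assignment to some variables. The distribution of this draw may depend on the current values of the action's *conditioning variables*. Both parts of the draw stay hidden until the instance terminates, and the outcome is applied then.

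Two distinct actions are *mutex* if any of the following holds:

- their preconditions are inconsistent;
- they can assign different values to the same variable;
- one can falsify the precondition of the other;
- one can modify a conditioning variable of the other.

In our constructions we may *declare* two actions mutex. This is done with a fresh variable that one sets to 0 and the other to 1.

**Assumption 1** *Actions are TGP-style (Smith & Weld, 1999). An action may start if its precondition holds, it is not already running, and it is not mutex with any action that is running or starts with it. It cannot be interrupted.*

**Assumption 2** *Time is integer-valued, and each action $a$ has a finite set $\Sigma_a$ of possible durations, all positive.*

The *make-span* is the first time at which the state is a goal state and nothing is running. The *concurrency* of a problem is the largest number of actions that can run at once.

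### 2.2 Decision Epochs

**Definition 1** *A* happening *is time 0 or a time when an instance terminates. A* pivot *is time 0 or a time when an instance of some action $a$ reaches an age in $\Sigma_a$. A* happening policy *starts actions only at happenings.*

Policies may be randomized and may depend on the observed history. We write $J(\pi)$ for the expected make-span of $\pi$. Let $J^*$ be its infimum over all policies and $J^H$ its infimum over happening policies. We assume $0<J^*<\infty$.

Both quantities are values of finite stochastic shortest path problems with positive costs. A state of these problems records the world state and the ages of the running actions. Both values are therefore attained by deterministic stationary policies (Bertsekas, 1995). In particular, $J^H$ is the value at the start state of the Bellman equations of Mausam and Weld (2008, Equation 14).

### 2.3 Classes of Durations

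**Definition 2** *A problem has* independent durations *if the duration $D_a$ of each action has a fixed distribution and is independent of the outcome. For ages $x\ge0$ with $\Pr(D_a>x)>0$, put*

$$h_a(x)=\Pr(D_a=x+1\mid D_a>x),\qquad \rho_a(x)=E[D_a-x\mid D_a>x].$$

*The action has* nondecreasing hazard *if $h_a$ is nondecreasing. It has* monotonic continuation *if $\rho_a$ is nonincreasing.*

These are standard notions of ageing (Barlow & Proschan, 1975). Nondecreasing hazard implies monotonic continuation, because $\rho_a(x)=\sum_{j\ge0}\prod_{i<j}(1-h_a(x+i))$.

Every log-concave mass function $f$ on an integer interval has nondecreasing hazard. Indeed, for $x+1$ in the support, $1/h(x)=\sum_{j\ge0}f(x+1+j)/f(x+1)$, and each term is nonincreasing in $x$. This covers constant, uniform and binomial durations, as well as geometric and Gaussian weights restricted to an interval.

## 3. Planning with Few Pivots

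All our upper bounds convert an arbitrary policy $\pi$ into one with fewer decision epochs. We first describe what the conversions have in common.

### 3.1 Virtual Executions

A *controller* keeps in memory a *virtual* execution of $\pi$, which has its own clock. The virtual clock may advance while no real time passes, and it may stand still while real time passes. The controller obeys two rules.

1. Whenever $\pi$ starts a virtual instance, the controller immediately starts a real copy of it. It starts nothing else.
2. An instance terminates virtually only once its real copy has terminated, and it receives the outcome of that copy.

Let $V$ be the set of virtually running instances, and let $R\subseteq V$ be those whose real copies are still running.

**Lemma 1** *Under rules 1 and 2, every real start is legal. At each start, the conditioning variables of the action have the same values in the real and virtual states. When the virtual execution reaches the goal, so does the real one.*

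**Proof:** The members of $V$ are pairwise non-mutex, so their outcomes commute. We claim that the real state is always the virtual state with the outcomes of $V\setminus R$ applied. There are three kinds of events to check.

- A start changes neither the two states nor $V\setminus R$.
- A real termination adds an instance to $V\setminus R$ and applies its outcome to the real state.
- A virtual termination removes an instance from $V\setminus R$ and applies its outcome to the virtual state.

Each event preserves the claim.

An action started by $\pi$ is distinct from, and not mutex with, every action in $V$. It is therefore compatible with $R$. Moreover, the outcomes of $V\setminus R$ neither falsify its precondition nor modify its conditioning variables. At the virtual goal, $V$ is empty and the two states coincide. □

The real execution might reach the goal before the virtual one. This only shortens it, so we ignore the possibility.

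### 3.2 Checkpoints

**Definition 3** *For $\varepsilon\ge0$, a set $P_a\subseteq\Sigma_a$ is an* $\varepsilon$-cover *if for every $x\in\Sigma_a$ there is an $x^+\in P_a$ with $x\le x^+\le(1+\varepsilon)x$. A* checkpoint *is a time when a running instance of some action $a$ reaches an age in $P_a$.*

**Theorem 2** *Fix an $\varepsilon$-cover for each action. Some policy that starts actions only at happenings and checkpoints has expected make-span at most $(1+\varepsilon)J^*$. Durations need not be independent of outcomes. For $\varepsilon>0$ the covers can be chosen so that*

$$|P_a|\le1+\log_{1+\varepsilon}\frac{\max\Sigma_a}{\min\Sigma_a}.$$

**Proof:** We simulate an optimal policy $\pi$, giving each virtual instance the duration and outcome of its real copy. Let $S(\tau)$ be the real time at which the controller makes the starts of virtual time $\tau$. Thus $S(0)=0$.

Suppose that virtual time $\tau-1$ has been processed. Consider each $e\in V$ whose virtual age $x=\tau-s_e$ would be a possible duration, where $s_e$ is its virtual start time. The controller waits until the real copy of every such $e$ has terminated or has reached age $x^+$. The end of this wait, which may be empty, defines $S(\tau)$.

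The controller now knows which members of $V$ have duration exactly $\tau-s_e$, and their real copies have terminated. It terminates them virtually and makes the starts prescribed by $\pi$. By Lemma 1, the virtual execution is distributed as an execution of $\pi$.

Either $S(\tau)=S(\tau-1)$, or $S(\tau)$ is the moment when the condition on some instance $e$ became true. In the second case $S(\tau)$ is a happening or a checkpoint, and

$$S(\tau)\le S(s_e)+(1+\varepsilon)(\tau-s_e).$$

By induction, every $S(\tau)$ is a permitted epoch and $S(\tau)\le(1+\varepsilon)\tau$. Applying this at the virtual make-span proves the bound.

To build a small cover, repeatedly take the least uncovered $x\in\Sigma_a$ and add the largest member of $\Sigma_a$ not exceeding $(1+\varepsilon)x$. Successive values of $x$ grow by a factor greater than $1+\varepsilon$. □

Taking $\varepsilon=0$ and $P_a=\Sigma_a$ gives the pivot theorem.

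**Example:** An action with possible durations $1,\dots,10^6$ has a million pivots. At most 145 checkpoints suffice for a loss of at most 10%, and the same checkpoints work in every problem containing the action. □

## 4. Planning with Happenings Alone

We now show that, under nondecreasing hazards, a constant factor requires no checkpoints at all.

**Theorem 3** *Suppose that a problem has independent durations and every action has nondecreasing hazard. Let $\eta=\min_a\Pr(D_a=\min\Sigma_a)$. Then*

$$J^H\le(2-\eta)\,J^*.$$

There are two natural ways to simulate a policy, and neither gives a constant factor. If virtual durations equal real ones, the controller must wait to learn that nothing terminated, and it may have to wait much longer before it can act again. If virtual durations are drawn independently, the controller must wait for the particular action that finished first virtually. With many actions running, this takes far longer than waiting for the first real termination.

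Our controller separates *whether* something terminates from *what* terminates. It answers the first question with a private coin, which takes no real time. It answers the second by observing real terminations and discarding some of them, in the manner of thinning (Lewis & Shedler, 1979).

### 4.1 Simulating One Time Unit

Consider one step of the virtual clock. For $e\in V$, let $x_e$ be its virtual age and put $q_e=h_e(x_e)$. These numbers stay fixed during the step. For $e\in R$, let $y_e$ be its real age.

For $S\subseteq V$, let $\mu_S$ be the distribution of the random subset that contains each $e\in S$ independently with probability $q_e$. This subset is nonempty with probability

$$p(S)=1-\prod_{e\in S}(1-q_e).$$

When $p(S)>0$, let $\mu_S^+$ be $\mu_S$ conditioned on being nonempty.

The set of instances that terminate virtually in this step must have distribution $\mu_V$. Algorithm 1 produces such a set.

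**Algorithm 1** VirtualStep *//returns the instances that terminate virtually*

```
 1: draw Z from μ_V;  B ← Z \ R;  pending ← (Z ∩ R ≠ ∅)
 2: while pending do
 3:    trial ← (y_e ≥ x_e for all e ∈ R)
 4:    let one real time unit pass;  C ← members of R that terminate
 5:    K ← ∅;  if trial, put each e ∈ C into K independently with
          probability q_e / h_e(y_e), using the ages y_e of line 3
 6:    if K ≠ ∅ then  B ← B ∪ K;  pending ← false
 7:    else draw a fresh Z from μ_R^+;
            B ← B ∪ (Z ∩ C);  pending ← (Z \ C ≠ ∅)
 8:    R ← R \ C
 9: return B
```

We call an iteration a *trial* if the test in line 3 succeeds. The ratio in line 5 is at most 1 because hazards are nondecreasing. Whenever an iteration begins we have $p(R)>0$, so line 7 is well defined and $R$ is nonempty. The loop ends because real durations are bounded.

Below, *the past* comprises all real and virtual events so far, the controller's earlier random choices, and the outcomes drawn by all started instances. Since durations are independent, each $e\in R$ terminates in the next real time unit with probability $h_e(y_e)$ given the past, independently of the others.

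**Lemma 4** *Given the past, the set $B$ returned by Algorithm 1 has distribution $\mu_V$. The real copies of all its members have terminated. The algorithm returns either immediately or at a happening.*

**Proof:** An instance enters $B$ only from $V\setminus R$ or from $C$, which gives the second statement. If $C$ is empty, then $K$ is empty and line 7 leaves *pending* true. This gives the third.

For the first statement, we claim that whenever an iteration begins, the set still to be added to $B$ has conditional distribution $\mu_R^+$. We use induction on the largest possible remaining real duration in $R$, which falls with each iteration. When it is 1, no further iteration can follow, and the argument below needs no induction hypothesis.

In a trial, each $e\in R$ enters $K$ independently with probability $q_e$. Hence, conditional on line 6 being executed, the added set has distribution $\mu_R^+$.

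Now condition on line 7 being executed, and on $C$. Given $Z\cap C$ and the event $Z\setminus C\ne\emptyset$, the set $Z\setminus C$ has distribution $\mu^+_{R\setminus C}$, because $\mu_R$ is a product distribution. The algorithm discards this set. By induction, the later iterations replace it with a set having the same conditional distribution. The total added set is therefore distributed as $Z$, that is, as $\mu_R^+$. This proves the claim.

The same replacement argument applies to line 1. Given $Z\setminus R$ and the event $Z\cap R\neq\emptyset$, the discarded set $Z\cap R$ has distribution $\mu_R^+$. So $B$ has distribution $\mu_V$. □

### 4.2 Bounding the Real Time

When $p(R)$ is small the loop may be long, but it is rarely entered. The next lemma shows that these two effects cancel, even though $R$ shrinks during the loop.

**Lemma 5** *Let $N$ be the number of trials in one call of Algorithm 1. Given the past at the time of the call, $E[\max(N-1,0)]\le1-\eta$.*

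**Proof:** At each visit to line 2, let $\Phi=1/p(R)$ if *pending* is true and $\Phi=0$ otherwise. Line 1 makes *pending* true with probability $p(R)$, so initially $E\Phi\le1$.

Line 7 leaves *pending* true with probability $p(R\setminus C)/p(R)$, and in that case the new potential is $1/p(R\setminus C)$. So, conditional on line 7 being executed, the new potential $\Phi'$ has expectation at most $\Phi$.

An iteration that is not a trial always executes line 7, and thus satisfies $E\Phi'\le\Phi$. A trial executes line 7 with probability $1-p(R)$ and otherwise ends the loop. It therefore satisfies

$$E\Phi'\le(1-p(R))\,\Phi=\Phi-1. \tag{1}$$

Since $\Phi\ge0$, the expected number of trials still to come is always at most the current value of $\Phi$.

The first positive hazard of action $a$ equals $\Pr(D_a=\min\Sigma_a)$, so every positive $q_e$ is at least $\eta$. Thus $p(R)\ge\eta$ in every iteration. Let $\Phi_1$ be the potential just after the first trial, or 0 if there is no trial. The earlier iterations do not increase $E\Phi$, so (1) gives $E\Phi_1\le1-\eta$. This bounds the expected number of trials after the first. □

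**Proof of Theorem 3:** Let $\pi$ be optimal. At each virtual time $\tau$ the controller does the following:

1. It makes the starts prescribed by $\pi$.
2. It calls Algorithm 1 and virtually terminates the returned set.
3. It increases the remaining virtual ages by one.

By Lemma 4, the controller obeys rule 2 and starts actions only at happenings. By Lemma 1, every outcome is drawn from the distribution prescribed by the virtual state. By Lemma 4 again, the virtual terminations have the correct distribution given the past. Hence the virtual execution is distributed as an execution of $\pi$, and its make-span $T$ has mean $J^*$.

Every real time unit is one iteration of Algorithm 1. Let $N_\tau$ be the number of trials in virtual step $\tau$. To count the other iterations, define the *deficit*

$$\delta=\max\bigl(\{0\}\cup\{x_e-y_e: e\in R\}\bigr). \tag{2}$$

Initially $\delta=0$. Starts, terminations and the passage of real time never increase it. Each iteration that is not a trial lowers it by at least one.

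Increasing the virtual ages raises $\delta$ by at most one. If the step contained a trial, it does not raise $\delta$ at all, because $y_e\ge x_e+1$ for all $e\in R$ after a trial. The number of iterations that are not trials is therefore at most the number of steps with $N_\tau=0$. So the real make-span is at most

$$\sum_{\tau<T}\max(N_\tau,1)=T+\sum_{\tau<T}\max(N_\tau-1,0).$$

The event $\tau<T$ is determined before step $\tau$. By Lemma 5, the last sum has expectation at most $(1-\eta)ET$. □

The controller is needed only for the proof. A planner that finds the best happening policy inherits the guarantee without modification.

**Corollary 6** *Suppose that durations are independent and each is uniform on at most $m$ consecutive integers. Then an optimal solution of the happening-based Bellman equations has expected make-span at most $(2-1/m)J^*$.*

The case $m=1$ is Corollary 7 of Mausam and Weld (2008).

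## 5. Limits of Happenings

We next ask whether the factor in Theorem 3 can be 1, and whether its hypothesis can be weakened to monotonic continuation. Both answers are negative.

### 5.1 The Happening Conjecture

A single uncertain duration, with any distribution, can make happenings suboptimal.

**Theorem 7** *Let $D$ be any nonconstant, bounded, positive integer random variable. There is a five-action problem with independent durations and $J^H>J^*$ in which one action has duration $D$ and the others have constant durations.*

**Proof:** Let $t$ and $L$ be the least and greatest values of $D$, and let $p=\Pr(D=t)\in(0,1)$. Consider the problem in Figure 1. The actions $u$ and $v$ are mutex and disable each other. Every execution that reaches the goal runs exactly one of them, once.

| Action | Duration | Precondition | Effect |
|---|---|---|---|
| $a$ | $D$ | true | *ready* |
| $d$ | $L$ | true | *arrived* |
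| $u$ | $L-t$ | *ready*, ¬*used* | *used*, *good* |
| $v$ | $L-t$ | ¬*used* | *used*, and *good* with probability $1/2$ |
| $f$ | $1$ | *used*, *arrived* | *good* |

Figure 1: All variables are initially false. The goal is *good* ∧ *arrived*.

One policy starts $a$ and $d$ at time 0. At time $t$ it starts $u$ if $a$ has terminated, and $v$ otherwise. At time $L$ it runs $f$ if necessary. Hence $J^*\le L+(1-p)/2$.

Now condition on the choice that a happening policy makes at time 0. The make-span is always at least $L$. If the policy starts $v$, then with probability $1/2$ it must run $f$ after $d$. Its expected make-span is then at least $L+1/2$.

Otherwise it can start only $a$ or $d$, so the next happening has expected time at least $ED\ge t+1-p$. One of $u,v$ must still be run, which gives an expected make-span of at least $L+1-p$.

Thus $J^H\ge L+\min(1/2,\,1-p)>L+(1-p)/2$. □

**Example:** Let $D$ be uniform on $\{1,2\}$. All hypotheses of the happening conjecture hold, but $J^*\le9/4$ and $J^H\ge5/2$. The conjecture is therefore false. □

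Repeating this pattern at many time scales increases the loss and removes the need for probabilistic effects.

**Theorem 8** *For every $\gamma>0$ there is a problem with deterministic effects, independent durations and nondecreasing hazards in which $J^H\ge(5/4-\gamma)J^*$.*

The proof is in the Appendix.

### 5.2 Monotonic Continuation

Under the hypotheses of the conjecture, happenings do not achieve any constant factor. They do achieve a factor sublinear in the concurrency.

**Theorem 9** *Consider problems with independent durations in which all actions have monotonic continuation.*

*(a) If the concurrency is at most $c$, then $J^H\le(2\sqrt c+1)J^*$.*

*(b) For every even $K\ge2$ there is such a problem with deterministic effects, concurrency at most $192K^3+1$, and $J^H\ge(K/20)J^*$.*

**Proof of (a):** Fix an integer $k\ge1$ and simulate an optimal policy. In each virtual step, after making the starts, the controller does the following:

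1. It waits until $|R|<k$.
2. It draws $B$ from $\mu_V$ with private coins.
3. It waits until the real copies of $B$ have terminated, and then terminates $B$ virtually.

Each wait is empty or ends at a happening. By Lemma 1 this is a legal happening policy, and its virtual make-span $T$ has mean $J^*$.

The real and virtual durations of an instance have the same distribution, and neither influences the decision to start that instance. So the real and virtual sums of durations have equal expectations, which are at most $cJ^*$. At least $k$ real instances run throughout each wait of the first kind. These waits therefore take expected time at most $cJ^*/k$ in total.

For waits of the second kind we use the deficit (2). It rises by at most one per virtual step, and it falls in each real time unit that begins with $\delta>0$. There are thus at most $T$ such units.

Once $\delta=0$, the rest of the wait is at most the sum of the remaining real durations in $B\cap R$. Each of these has conditional mean $\rho_e(y_e)\le\rho_e(x_e)$. When $h_e(x)<1$, monotonic continuation gives

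$$\rho_e(x)=1+(1-h_e(x))\rho_e(x+1)\le1+(1-h_e(x))\rho_e(x).$$

Hence $h_e(x)\rho_e(x)\le1$, and this also holds when $h_e(x)=1$. Averaging over $B$, the rest of the wait has expectation at most $\sum_{e\in R}q_e\rho_e(x_e)\le k-1$ per step, where $R$ is taken at the time $B$ is drawn.

Altogether $J^H\le(c/k+k)J^*$. Take $k=\lceil\sqrt c\,\rceil$. □

**Proof of (b):** Put $n=4K$, $L=48K^2$ and $p=n/L=1/(12K)$. There are $L$ ordered *groups*, each with $n$ *slots*. Slot $s$ has a variable $z_s\in\{0,\dots,K\}$, initially 0. There are also Boolean variables $o_1,\dots,o_{K+1}$. Initially only $o_1$ is true, and the goal is $o_{K+1}$.

For each $j\le K$ and each slot $s$ we have these actions:

| Action | Duration | Precondition | Effect |
|---|---|---|---|
| probe $a_{j,s}$ | 1 with probability $1/L$, otherwise $L$ | $o_j$, $z_s=0$ | $z_s\leftarrow j$ |
| gate $g_{j,s}$ | 1 | $z_s=j$, $\neg o_{j+1}$ | $o_{j+1}$ |
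| fallback $f_j$ | $L$ | $o_j$, $\neg o_{j+1}$ | $o_{j+1}$ |

We declare $g_{j,s}$ mutex with every probe whose slot is in a higher group than $s$.

A probe has $\rho(0)=L-1+1/L$ and $\rho(x)=L-x$ for $1\le x<L$, so its continuation is monotonic. *Stage* $j$ lasts from the time $o_j$ becomes true until $o_{j+1}$ does. Each slot is probed at most once, and each stage runs exactly one gate or fallback. The concurrency is thus at most $nL+1=192K^3+1$.

*An unrestricted policy.* In stage $j$, start the probes $a_{j,s}$ of the lowest unused group. If one of them terminates after one time unit, run its gate. Otherwise move to the next group at that time. Use fallbacks if the groups run out.

A group succeeds with probability $1-(1-1/L)^n\ge p/2$. The number of successes among $L$ groups is binomial with mean at least $2K$. By Chebyshev's inequality, it is below $K$ with probability at most $2/K$. Adding the time for groups, gates, fallbacks and the last running probes gives

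$$J^*\le L+K+(2/K)KL+L\le5L.$$

*Happening policies.* Suppose that a happening policy starts some probes at a happening. Call the happening *lucky* if one of the probes in the highest group started there has duration 1. Given the history and the policy's choice, this has probability at most $n/L=p$.

Every stage shorter than $L$ contains a lucky happening. Indeed, such a stage ends with a gate $g_{j,s}$ whose probe $a_{j,s}$ was started during the stage. Suppose that happening was not lucky. Then either $a_{j,s}$ lasts $L$, or a probe in a higher group, started at the same time, lasts $L$ and blocks the gate. In both cases the stage lasts at least $L$.

Consequently, a make-span below $KL/2$ requires more than $K/2$ lucky happenings before time $KL/2$.

Let $U$ be the total number of instances of duration 1. There are at most $K$ gates and $nL$ probes, so $EU\le K+n=5K$. Every instance starts at a happening, so each happening is the sum of the durations in a chain of distinct instances. It therefore has the form $\alpha L+\beta$, with integers $\alpha\ge0$ and $0\le\beta\le U$.

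At most $(K/2)(U+1)$ such times precede $KL/2$, and this number has mean at most $3K^2$. The expected number of lucky happenings before $KL/2$ is thus at most $3K^2p=K/4$. By Markov's inequality, the make-span is at least $KL/2$ with probability at least $1/2$. Hence $J^H\ge KL/4\ge(K/20)J^*$. □

### 5.3 Arbitrary Duration Distributions

With no condition on the distributions, happenings give no better worst-case guarantee than serial execution does.

**Theorem 10** *For every $c\ge1$, the supremum of $J^H/J^*$ over problems with independent durations and concurrency at most $c$ is exactly $c$.*

**Proof:** For the upper bound, take $k=1$ in the proof of Theorem 9(a). All waits of the second kind are then empty, so monotonic continuation is not used and $J^H\le cJ^*$. This is the serialization argument of Mausam and Weld (2008, Theorem 9). The Appendix gives problems whose ratio approaches $c$. □

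## 6. Related Work

### 6.1 Decision Epochs in Temporal Planning

The closest work is that of Mausam and Weld (2006, 2008). The model, the notions of pivot, happening and monotonic continuation, and the conjecture are theirs. They prove the pivot theorem by moving actions earlier, one time unit at a time. Their Figure 7 shows that an action's failure to terminate can make an alternative worth starting when continuation is nonmonotonic. Theorem 7 adapts that pattern by adding a parallel action of fixed length, which makes the timing matter for every nonconstant distribution.

Cushing, Kambhampati, Mausam, and Weld (2007) trace the incompleteness of decision-epoch planners to required concurrency. TGP-style problems never require concurrency, so our results concern make-span rather than completeness.

### 6.2 Stochastic Scheduling

Möhring, Radermacher, and Weiss (1984, 1985) developed the theory of scheduling strategies. They proved that set strategies, which look only at the sets of finished and running jobs, are optimal for independent exponential durations under a shift condition on the objective. Uetz (2003) gave examples in which optimal policies leave machines idle deliberately. Creemers (2015) studied experimentally the value of making decisions while activities are in progress. Moseley, Pruhs, Uetz, and Zhou (2026, Fact 1) record a scheduling analogue of the pivot theorem.

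Other restrictions on decision times have been analyzed for identical machines. Sagnol and Schmidt genannt Waldschmidt (2021) limit when jobs may be reassigned. Antoniadis, Hoeksma, Schewior, and Uetz (2025) transform policies for Bernoulli-type jobs so that their start times are structured. These results concern a fixed set of jobs, whereas our policies also choose irrevocably which actions to execute.

### 6.3 Simulation Techniques

Geometric rounding, used in Theorem 2, is a standard device in approximation algorithms. The division into busy and non-busy time in Theorem 9(a) follows Graham (1966). Line 5 of Algorithm 1 is a discrete form of thinning (Lewis & Shedler, 1979). The additional difficulty in our setting is that a real instance terminates only once, so a discarded termination cannot be observed again. The resampling in line 7 and the potential in Lemma 5 deal with this.

## 7. Future Work

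Two gaps remain. We have not determined the exact constant between $5/4$ and $2$ for nondecreasing hazards. Nor have we determined the exponent between $1/3$ and $1/2$ for monotonic continuation.

Our proofs assume bounded integer durations. A continuous version of Theorem 3 would be useful, because continuous distributions have infinitely many pivots. It is also open whether a few checkpoints per mode give a constant factor for multi-modal distributions.

Finally, our results limit the times at which decisions are made. They do not by themselves bound the running time of a planner, and the practical savings from checkpoints remain to be measured.

## 8. Conclusions

We studied how much expected make-span is lost by restricting decision epochs, for TGP-style actions with bounded integer durations. Our contributions are as follows.

1. We extend the pivot theorem. Logarithmically many pivots per action, together with happenings, lose at most a factor $1+\varepsilon$.
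2. For independent durations with nondecreasing hazards, happenings alone lose at most a factor $2-\eta$, regardless of concurrency. No constant below $5/4$ holds for this class.
3. The happening conjecture is false. Under its hypotheses, the worst-case loss grows with the concurrency $c$ and lies between $\Omega(c^{1/3})$ and $2\sqrt c+1$.
4. For arbitrary independent durations, the supremum of the loss is exactly $c$.

## References

Antoniadis, A., Hoeksma, R., Schewior, K., & Uetz, M. (2025). Stochastic scheduling with Bernoulli-type jobs through policy stratification. arXiv:2505.03349.

Barlow, R. E., & Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Bertsekas, D. (1995). *Dynamic Programming and Optimal Control*. Athena Scientific.

Creemers, S. (2015). Minimizing the expected makespan of a project with stochastic activity durations under resource constraints. *Journal of Scheduling*, *18*, 263–273.

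Cushing, W., Kambhampati, S., Mausam, & Weld, D. S. (2007). When is temporal planning really temporal? In *IJCAI'07*.

Graham, R. L. (1966). Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, *45*, 1563–1581.

Lewis, P. A. W., & Shedler, G. S. (1979). Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, *26*, 403–413.

Mausam, & Weld, D. S. (2006). Challenges for temporal planning with uncertain durations. In *ICAPS'06*.

Mausam, & Weld, D. S. (2008). Planning with durative actions in stochastic domains. *JAIR*, *31*, 33–82.

Möhring, R. H., Radermacher, F. J., & Weiss, G. (1984). Stochastic scheduling problems I: General strategies. *Zeitschrift für Operations Research*, *28*, 193–260.

Möhring, R. H., Radermacher, F. J., & Weiss, G. (1985). Stochastic scheduling problems II: Set strategies. *Zeitschrift für Operations Research*, *29*, 65–104.

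Moseley, B., Pruhs, K., Uetz, M., & Zhou, R. (2026). Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425.

Sagnol, G., & Schmidt genannt Waldschmidt, D. (2021). Restricted adaptivity in stochastic scheduling. arXiv:2106.15393.

Smith, D., & Weld, D. (1999). Temporal planning with mutual exclusion reasoning. In *IJCAI'99*.

Uetz, M. (2003). When greediness fails: Examples from stochastic scheduling. *Operations Research Letters*, *31*, 413–419.

## Appendix

### Proof of Theorem 8

**The problem.** Let $m\ge4$ be even, and put

$$k=m^2,\qquad W=2m^k,\qquad q=\frac1{mW},\qquad \Lambda=2mW,\qquad \nu=\frac{mW}2.$$

Note that $\nu q=1/2$ and $\nu=\Lambda/4$.

The problem is a sequence of *blocks*, divided into consecutive *phases* $i=1,\dots,k$. Phase $i$ has $m^i$ blocks, each with parameter $t=m^{k-i}$, so that $2tm^i=W$.

Each block has its own actions $a,d,u,v$. They become available when the block *opens*, and a flag allows each to run at most once.

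- Action $a$ tosses a coin with success probability $q$ in each time unit. It terminates at the first success, or *times out* after $\Lambda$ failures. Its hazards are $q,\dots,q,1$.
- Action $d$ has duration $2t$.
- Actions $u$ and $v$ have duration $t$ and disable each other, as in Figure 1. Action $u$ requires that $a$ has terminated, and it adds one *token* to a counter capped at $m/2$.

The first block opens at time 0. A block *closes*, and the next one opens, when $d$ and one of $u,v$ have terminated. Its action $a$ may keep running.

After the last block closes, a repeatable action of duration $\nu$ buys one token. The goal is to close all blocks and hold $m/2$ tokens.

**An unrestricted policy.** Start $a$ and $d$ when their block opens. After $t$ time units, start $u$ if possible and $v$ otherwise. The last block closes at time $kW$, and all instances of $a$ end within a further $\Lambda$ units.

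Blocks yield tokens independently, each with probability $1-(1-q)^t\in[qt(1-qt),\,qt]$. We have $qt\le1/m$, and the sum of $qt$ over all blocks is $m/2$. The uncapped number of tokens therefore has mean in $[(m-1)/2,\,m/2]$ and variance at most $m/2$. The expected number to be bought is at most $1/2+\sqrt{m/2}\le\sqrt m$. Thus

$$J^*\le kW+\Lambda+\nu\sqrt m=kW\left(1+\frac2m+\frac1{2\sqrt m}\right). \tag{3}$$

**Happening policies.** Fix a happening policy $\pi$ with $J(\pi)<\infty$. For each block, measure time from its opening and define:

- $\ell$, the time at which it closes;
- $\sigma$, the time at which $u$ or $v$ starts;
- $X\le\sigma$, the number of coins its action $a$ has tossed by time $\sigma$;
- $I$, the indicator that $a$ has timed out by time $\sigma$.

Then $\ell\ge\max(2t,\sigma+t)$. The block yields a token with probability at most $qEX+EI$. Put $Y=\ell-X/2-\nu I$. Every missing token takes time $\nu$ after the last block closes, so

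$$J(\pi)\ge\frac{\nu m}2+\sum_{\text{blocks}}EY. \tag{4}$$

Fix phase $i$. Call the first $2t$ time units of each of its blocks a *window*. The windows are disjoint and have total length $W$. Let $Q$ count the successful coin tosses made during these windows by the actions $a$ of phase $i$. Whether a time unit lies in a window is known when that unit begins. Hence $EQ\le qWm^i=m^{i-1}$.

We claim that in every execution

$$\sum_{\text{blocks of phase }i}Y\ \ge\ W-t\,(2m^{i-1}+Q). \tag{5}$$

Since $I=1$ implies $X=\Lambda$, we always have $\nu I\le X/4$ and hence $Y\ge\ell/4$. If the phase lasts at least $\Lambda$, the sum in (5) is at least $\Lambda/4\ge W$.

Suppose instead that the phase is shorter than $\Lambda$. Then none of its own actions $a$ times out during it. So $I=0$ and $Y\ge\ell-\sigma/2\ge t$ for each of its blocks. Moreover, $Y\ge2t$ if $\sigma=0$ or $\sigma\ge2t$.

In the remaining case, $0<\sigma<2t$, there is a happening strictly inside the window. Only an action $a$ can terminate there. Actions $a$ from earlier phases account for at most $\sum_{j<i}m^j\le2m^{i-1}$ such blocks, and those from phase $i$ account for at most $Q$. This proves (5).

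Each phase thus contributes at least $W-3tm^{i-1}=W(1-3/(2m))$ to the sum in (4). Since $\nu m/2=kW/4$, we obtain

$$J^H\ge kW\left(\frac54-\frac3{2m}\right).$$

Comparing with (3) and letting $m$ grow proves the theorem. □

### Proof of the Lower Bound in Theorem 10

The case $c=1$ is trivial, so fix $c\ge2$. Constants in $O(\cdot)$ may depend on $c$.

**The problem.** For a large integer $m$ and $i=1,\dots,c$, put

$$w_i=m^i,\qquad L_i=m^{4c-3i},\qquad n_i=m^2L_i/w_i.$$

Then $w_i\le L_i$ and $n_i\ge m^2$. Let $W$ be a multiple of $m^2L_1$, so that $N_i=W/w_i$ is a multiple of $n_i$.

There are $c$ *lanes*, and we call lane $j$ *deeper* than lane $i$ if $j>i$. Lane $i$ has a counter $z_i$, initially 0, and two actions. A flag forces the two to alternate, beginning with $a_i$.

- Action $a_i$ only sets the flag. It is *long*, with duration $L_i$, with probability $w_i/L_i$. Otherwise it has duration 1.
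- Action $r_i$ has duration 1. It clears the flag and increments $z_i$, up to the cap $N_i$. It also rounds each deeper counter $z_j$ down to a multiple of $n_j$. We declare it mutex with all actions of deeper lanes.

The goal is $z_i=N_i$ for all $i$. At most one action per lane runs at a time, so the concurrency is at most $c$.

**An unrestricted policy.** A *round* of lane $i$ is $a_i$ followed by $r_i$. Lane 1 runs consecutive rounds until the goal holds. Whenever $a_i$, with $i<c$, has not terminated at age 1, lane $i+1$ runs consecutive rounds in the remaining $L_i-1$ time units. It begins a round only if at least $L_{i+1}+1$ of those units remain. All deeper lanes are therefore idle when $r_i$ starts, and the policy is legal.

During one long instance of $a_i$, the rounds of lane $i+1$ fill at least $L_i-L_{i+1}-1$ time units. Each round has mean length at most $w_{i+1}+2$. By Wald's identity, their expected number is at least $(1-O(1/m))L_i/w_{i+1}$.

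The next $r_i$ cancels fewer than $n_{i+1}=L_i/(mw_{i+1})$ of their increments, and later roundings cancel none. So a round of lane $i$ produces, on average, at least $(1-O(1/m))w_i/w_{i+1}$ rounds of lane $i+1$ whose increments are retained.

Ignoring the caps, a round of lane 1 thus adds on average at least $(1-O(1/m))w_1/w_i$ to each $z_i$. These rounds are independent and identically distributed, and their increments are bounded independently of $W$. By Hoeffding's inequality, the expected number of rounds needed to reach all the targets is at most $(1+O(1/m))W/w_1+o(W)$ as $W\to\infty$. Each round has mean length at most $w_1+2$, so Wald's identity gives

$$\limsup_{W\to\infty}J^*/W\le1+O(1/m). \tag{6}$$

**Happening policies.** Fix a happening policy with finite expected make-span $J$. Let $A_i$ be the number of instances of $a_i$.

We use the following fact repeatedly. If instances of $a_i$ are selected by a property known when they start, then the long ones among them have expected total duration $w_i$ times the expected number selected. In particular,

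$$w_i\,EA_i\le J. \tag{7}$$

Fix lane $i$. The instances of $r_1,\dots,r_{i-1}$ cut time into *periods*, and each instance in lane $i$ lies within one period. Call an instance of $a_i$ *late* if at least $n_i/m$ instances of $a_i$ precede it in its period. Lateness is known when the instance starts.

The retained gain $g$ of $z_i$ in a period is a multiple of $n_i$. If $g>0$, the period contains at least $g-1$ instances of $a_i$. At least $g-1-n_i/m\ge(1-2/m)g$ of them are late. There are therefore at least $(1-2/m)N_i$ late instances in all. The long late instances have expected total duration at least $(1-2/m)W$.

We now discard those that overlap an instance in a deeper lane. There are two cases.

1. *A deeper instance runs during the first time unit of $a_i$.* This is known when $a_i$ starts. Successive instances of $a_i$ are separated by $r_i$, so each deeper instance accounts for at most one of them. Lane $j$ has at most $2A_j$ instances. By (7), the expected duration discarded is at most
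$$w_i\sum_{j>i}2EA_j\le2cJ/m.$$

2. *The first overlapping deeper instance starts strictly inside $a_i$.* That time is a happening. The instance terminating there cannot belong to lane $i$ or a deeper lane. Nor can it be some $r_j$ with $j<i$, since $r_j$ is mutex with $a_i$. It is therefore some $a_j$ with $j<i$, and each of these terminates at most once per period. At most $mA_i/n_i$ periods contain a late instance. By (7), the expected duration discarded is at most
$$cL_i\,m\,EA_i/n_i\le cJ/m.$$

The long late instances that remain, taken over all lanes, are pairwise disjoint in time. Hence

$$J\ge c(1-2/m)W-3c^2J/m,\qquad\text{and so}\qquad J^H\ge\frac{c(1-2/m)}{1+3c^2/m}\,W.$$

Combine this with (6), letting first $W$ and then $m$ tend to infinity. The ratio $J^H/J^*$ comes arbitrarily close to $c$. □
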